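# Social Distancing Games with Identical Players and Hidden Infection: PPAD-Completeness of Asymmetric Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When people cannot observe whether they have been infected, identical individuals may behave differently in equilibrium. This paper determines the computational cost of this asymmetry in the continuum SIR game of Kordonis, Lagos and Papavassilopoulos. We show that one well-mixed population of identical players can simulate any symmetric two-player matrix game. The matrix is encoded in the times at which the players revise their actions. Consequently, computing an equilibrium to inverse-polynomial accuracy is PPAD-complete. This holds for every fixed choice of disease parameters and action bounds under which distancing shrinks a small outbreak and full activity lets it grow. The hard instances have many decision periods, not all of equal length, a high cost of infection, a low prevalence, and a small intrinsic benefit from going out. Instances of this kind with $N$ periods can have $2^{N^c}$ equilibria, for a constant $c>0$, and their largest equilibrium attack rate is NP-hard to approximate within an inverse-polynomial additive error. In contrast, for identical players, a common action satisfying the first-order optimality conditions can be computed in polynomial time.

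## 1 Introduction

The course of an epidemic depends on the precautions that people take, and these precautions depend on the course that they expect. Game-theoretic models close this loop by means of a Nash equilibrium. Such a model gives a prediction only if its equilibria can be found.

Most of these models build on the compartmental dynamics of Kermack and McKendrick [1]. Dynamic games of social distancing were studied in [2–5]. An analytic solution for an SIR game is given in [5], uniqueness for an SI game is proved in [6], and multiple equilibria caused by social complementarities appear in [4]. Another line of work considers players who are unsure of their health state [7–10]. As Kremer [7] observed, such players may become fatalistic: the more exposed a person has been, the less she gains from further caution. Kordonis, Lagos and Papavassilopoulos [11] analyzed the asymmetric equilibria that result when infection is never observed. They proved that an equilibrium exists and that the actions in use form a chain. This reduces the search from $2^N$ actions to $N$ real variables, where $N$ is the number of decision periods. They solved the reduced problem by multi-start local search, with no bound on the running time. On the computational side, matrix games are PPAD-complete [12–14], and so are general finite-state mean field games [15]. In those results the hard instance is written into freely chosen payoffs or transition rules. We know of no earlier result on the complexity of the game of [11].

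This paper shows that the reduced problem of [11] is as hard as finding a Nash equilibrium of an arbitrary bimatrix game, even when all the players are identical. The model is not modified. We fix the transmission rate, the recovery rate and the two action bounds, requiring only that the reproduction number is below one under full distancing and above one under full activity. Given a matrix, we construct decision times under which the population splits into classes. In every sufficiently accurate equilibrium, the suitably normalized masses of these classes form an approximate equilibrium of the matrix game (Theorem 1). The construction uses a high cost of infection, a low prevalence and a small intrinsic benefit from going out.

It follows that computing an equilibrium to inverse-polynomial accuracy is PPAD-complete (Theorem 2). The same construction gives games with $2^{N^c}$ equilibria, and shows that the largest equilibrium attack rate is NP-hard to approximate to inverse-polynomial accuracy (Theorem 3). The customary substitute for an equilibrium, a common action that satisfies the first-order conditions, is computable in polynomial time (Proposition 3). Thus the difficulty lies in the asymmetric solutions.

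The paper proceeds as follows. Section 2 recalls the model and states the computational problem. Section 3 constructs the decision times, and Section 4 characterizes the equilibria of the resulting game. Section 5 derives the results on complexity and multiplicity. All proofs are in the Appendix.

## 2 The Model

We use the model of [11]. The players are indexed by $i\in[0,1)$ and belong to $M$ types, which occupy consecutive intervals. The times $0=t_0<\dots<t_N=T$ divide the horizon into periods $k=0,\dots,N-1$, of lengths $\tau_k=t_{k+1}-t_k$. In period $k$, player $i$ uses a constant action $u^i_k\in[u_m,u_M]$, where $0<u_m<u_M\le 1$. Put $\Delta=u_M-u_m$. Her probabilities of being susceptible and infected satisfy

$$\dot S^i=-ru^iS^iI^f,\qquad \dot I^i=ru^iS^iI^f-\alpha^iI^i,\qquad I^f=\int u^iI^i\,di. \tag{1}$$

She does not observe her infection state. Let $\tilde u_k=\int u^i_k\,di$, and define the risk and the reward of period $k$ by

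$$a_k=r\int_{t_k}^{t_{k+1}}I^f\,dt,\qquad \bar u_k=\tau_k(\kappa+\tilde u_k).$$

Here $\kappa>0$ is the intrinsic benefit from going out. Up to a positive affine transformation, the cost of an action $u=(u_0,\dots,u_{N-1})$ is

$$J^i(u)=-b^ie^{-A(u)}-\sum_k u_k\bar u_k,\qquad A(u)=\sum_k u_ka_k. \tag{2}$$

The parameter $b^i>0$ measures the cost of infection, and the types are ordered so that it is nondecreasing in $i$. The quantities $S^i(0)$, $I^i(0)>0$, $\alpha^i$ and $b^i$ depend only on the type.

The cost is strictly concave in each $u_k$, so every best response lies in $\{u_m,u_M\}^N$. We say that a player *goes out* when she plays $u_M$ and *stays home* when she plays $u_m$. A *profile* is a measurable map $i\mapsto u^i\in\{u_m,u_M\}^N$.

**Definition 1.** The *regret* of player $i$ is $J^i(u^i)-\min_uJ^i(u)$, and $H$ denotes the mean regret of the players. A profile is an *$\varepsilon$-equilibrium* if $H\le\varepsilon$, and a *Nash equilibrium* if $H=0$.

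Let $\rho_k$ be the mass of players who go out in period $k$. For $\rho\in[0,1]^N$, the *sorted profile* is the one in which player $i$ goes out in period $k$ exactly when $i<\rho_k$. Its mean regret $H(\rho)$ is the objective function of the reduced problem in [11, Proposition 5].

**Definition 2.** In the problem DISTANCING, the input consists of rational data for the game, a rational $\varepsilon>0$, and a bound on $T(r+\max_i\alpha^i)$ written in unary. The task is to find a rational $\rho$ with $H(\rho)\le\varepsilon$.

The unary bound ensures that (1) can be integrated in polynomial time. The lower bounds are proved in the following special case.

**Assumption 1** *(Identical players and a fixed disease).* There is one type, and $S(0)=1-I(0)$. The parameters $r,\alpha,u_m,u_M$ are fixed rationals with

$$ru_m^2<\alpha<ru_M^2 .$$

We also fix any rational $\tau>0$, and set

$$\tau'=\tau\,\frac{\alpha-ru_m^2}{ru_M^2-\alpha}.$$

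At low prevalence, staying home for a time $\tau$ and then going out for a time $\tau'$ brings the prevalence back to its initial value.

**Example 1.** The values $r=0.4$, $\alpha=1/6$, $u_m=0.4$, $u_M=0.75$ used in [11] satisfy Assumption 1. If $\tau$ is 7 days, then $\tau'$ is 12.32 days, and the prevalence oscillates by a factor of about two.

Assumption 1 is in force throughout Sections 3 and 4.

## 3 Encoding a Matrix in the Decision Times

Let $P$ be an $n\times n$ matrix with entries in $\{0,\dots,R\}$, where $R\ge1$, and let $\zeta\in(0,1)$. A probability vector $x$ is a *$\zeta$-well-supported symmetric equilibrium* of $P$ if

$$x_j>0\ \Longrightarrow\ (Px)_j\ge\max_l(Px)_l-\zeta .$$

The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $r,\alpha,u_m,u_M,\tau$.

### 3.1 Order of the Periods

A *cycle* is an even period followed by an odd period. The *reference action* $u^0$ stays home in the even periods and goes out in the odd ones. The nominal length $\bar\tau_k$ is $\tau$ for even $k$ and $\tau'$ for odd $k$.

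Some even periods will be *marked* with a label $j\in\{1,\dots,n\}$, and a cycle is called marked if its even period is. For an integer $L$, we define two *letters* for each label $j$. All marks in these letters have label $j$.

- The letter $(j,1)$ consists of a marked cycle, $L$ unmarked cycles, a marked cycle, and $L$ unmarked cycles.
- The letter $(j,2)$ consists of two marked cycles followed by $2L$ unmarked cycles.

The sequence of periods is a word in these $2n$ letters. Let $B_j$ be the set of periods with label $j$. Put $Y_j=B_1\cup\dots\cup B_j$ and $Y_0=\emptyset$. For a set $Y$ of marked periods, $u^Y$ is the action that goes out in $Y$ and agrees with $u^0$ elsewhere.

With $\phi=\Delta/u_m$, $\ell_1=ru_m^2\tau$ and $\ell_2=ru_M^2\tau'$, define the positive constants

$$\gamma_1=4\phi\ell_1+2\phi^2(\ell_1-1+e^{-\ell_1}),\qquad \gamma=\phi^2(1-e^{-\ell_1})^2e^{-\ell_2},\qquad \gamma_2=\gamma_1+\gamma .$$

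Let $W_j(k)$ be the sum of $\gamma_\sigma$ over all occurrences of letters $(j',\sigma)$, with $j'\le j$, that precede the letter containing period $k$.

**Remark 1.** We will see that a small mass $p$ of players using $u^{Y_j}$ raises the logarithm of the prevalence in period $k$ by about $pW_j(k)$. The two letters offer the same reward, but the second spreads more infection. The reason is that a player may be infected on her first outing and still be infectious on the second. This difference, $\gamma$, is what lets the order of the letters encode an arbitrary matrix.

**Lemma 1.** *There is an integer $m$, polynomial in $n$ and $R$, with $m^2\ge2R$ and the following property. For every $L$ one can construct a word in which each letter occurs $mL$ times and*

$$\sum_{k\in Y_l}W_j(k)=2L^2\,lj\,(\Gamma-\gamma P_{lj})+O(nmL),\qquad \Gamma=m^2(\gamma_1+\gamma_2), \tag{3}$$

*for all $1\le l,j\le n$. The construction takes time polynomial in $n,R,L$.*

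*Proof.* See Appendix A.1.

We take $L=\lceil C_0nm/\zeta\rceil$, for a large constant $C_0\ge1$. This determines $N$, which is polynomial in $n,R,1/\zeta$ and is larger than each of them. Every $B_j$ has $q=4mL$ elements. Note also that $\Gamma/2\le\Gamma-\gamma P_{lj}\le\Gamma$.

### 3.2 Lengths of the Periods

We write $\tilde O(z)$ for a quantity bounded in absolute value by $N^Cz$. Let $\theta=N^{-K}$, where the integer constant $K$ is large compared with all the exponents hidden in this notation. Set

$$b=\theta^{-4},\qquad \kappa=\theta^8,\qquad \varepsilon=\theta^{16}.$$

The decision in period $k$ is governed by the ratio $h_k=ba_k/\bar u_k$. A superscript $0$, as in $S^0,I^0,h^0_k$, refers to the *reference epidemic*, in which everyone uses $u^0$. With $s=u_m\tau$ and $c_0=u_m^2\tau+u_M^2\tau'$, define the targets

$$g_k=\begin{cases}-\theta^3 & k\text{ odd},\\ \theta^3 & k\text{ even and unmarked},\\ \theta^4\left(\tfrac12Nc_0+\Delta s\,q\,(j-\tfrac12)\right)-\theta^6 & k\in B_j .\end{cases} \tag{4}$$

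**Lemma 2.** *One can compute, in time polynomial in $N$, rational values of $I(0)$ and $\tau_0,\dots,\tau_{N-1}$ such that*

$$\tau_k=\bar\tau_k+\tilde O(\theta^3),\qquad \log h^0_k=g_k+O(\theta^8),\qquad c\theta^4\le I^0(t)\le C\theta^4 .$$

*Proof.* See Appendix A.2.

We denote the resulting game by $\mathcal G(P,\zeta)$.

**Remark 2.** The three scales in (4) have different roles. The terms of order $\theta^3$ settle the unmarked periods. The terms of order $\theta^4$ match the curvature of $e^{-A}$, so that $u^{Y_0},\dots,u^{Y_n}$ are almost equally good and all other actions are worse. The term of order $\theta^6$ draws a few players away from $u^0$. How they divide among $u^{Y_1},\dots,u^{Y_n}$ is decided by (3).

## 4 Characterization of the Equilibria

Consider a profile of $\mathcal G(P,\zeta)$, and let $\eta$ be the mass of players who do not use $u^0$. We call a player *good* if her regret is at most $\theta^8$. By Markov's inequality, the other players have mass at most $\theta^8$ in any $\varepsilon$-equilibrium.

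The first result concerns all approximate equilibria, and does not presuppose that they are near the reference profile.

**Proposition 1.** *In every $\varepsilon$-equilibrium of $\mathcal G(P,\zeta)$, we have $\eta=\tilde O(\theta^6)$, and every good player uses one of the actions $u^{Y_0},\dots,u^{Y_n}$.*

*Proof.* See Appendix A.4.

Let $G(Y)=J(u^0)-J(u^Y)$ be the gain from going out in $Y$. Let $\mathcal A=\int(S(0)-S^i(T))\,di$ be the attack rate.

**Proposition 2.** *Suppose that $\eta\le\theta^5$. Suppose also that, outside a set of players of mass at most $N\theta^8$, a mass $p_j$ uses $u^{Y_j}$ for $j=1,\dots,n$, and the rest use $u^0$.*

*(i) For $l=1,\dots,n$,*

$$\frac{G(Y_l)}{2\Delta sL^2l}=\frac{2m}{L}\theta^6-\sum_j jp_j\Big(\Gamma-\gamma P_{lj}+O(nm/L)\Big)+\tilde O(\theta^7). \tag{5}$$

*(ii) If the last row of $P$ is zero, then*

$$\mathcal A-\mathcal A^0=2c_0nL^2(L+1)\,\theta^4\Big[\sum_j jp_j\big(\Gamma+O(nm/L)\big)+\tilde O(\theta^8)\Big]. \tag{6}$$

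*Proof.* See Appendix A.5.

The leading terms of (5) are those of the usual linear complementarity formulation of a symmetric matrix game. This gives the main result.

**Theorem 1.** *Under Assumption 1, the game $\mathcal G(P,\zeta)$ can be constructed in time polynomial in $n,R,1/\zeta$. Consider any of its $\varepsilon$-equilibria. Let $p_j$ be the mass of players using $u^{Y_j}$ if this mass exceeds $\theta^8$, and let $p_j=0$ otherwise. Then $\xi=\sum_{j=1}^njp_j$ is positive, and*

$$x_j=jp_j/\xi,\qquad j=1,\dots,n,$$

*is a $\zeta$-well-supported symmetric equilibrium of $P$.*

*Proof.* See Appendix A.6.

In particular, every Nash equilibrium of $\mathcal G(P,\zeta)$ is asymmetric.

## 5 Complexity and Multiplicity of the Equilibria

### 5.1 Finding an Equilibrium

**Theorem 2.** *DISTANCING belongs to PPAD. It is PPAD-hard for every choice of the parameters in Assumption 1. Hardness holds for instances in which $b$, $1/\kappa$, $1/I(0)$ and $1/\varepsilon$ are bounded by a fixed power of $N$, and the period lengths are alternately within $1/N$ of $\tau$ and of $\tau'$.*

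*Proof.* See Appendix A.7.

Hence, unless every problem in PPAD can be solved in polynomial time, no algorithm finds $\varepsilon$-equilibria in time polynomial in the input size and $1/\varepsilon$, even for identical players.

The situation changes if all players must act alike and only first-order optimality is required. Call $u\in[u_m,u_M]^N$ *$\varepsilon$-stationary* if, in the epidemic generated when everyone uses $u$,

$$\nabla J(u)^T(u'-u)\ge-\varepsilon\quad\text{for all }u'\in[u_m,u_M]^N .$$

**Proposition 3.** *For every instance of DISTANCING with $M=1$, an $\varepsilon$-stationary action can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* See Appendix A.8.

### 5.2 Number of Equilibria and the Largest Outbreak

**Theorem 3.** *Under Assumption 1, there are constants $c,C>0$ such that the following hold for games of the form $\mathcal G(P,\zeta)$.*

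*(i) For infinitely many $N$, some game with $N$ periods has at least $2^{N^c}$ Nash equilibria with distinct vectors $\rho$.*

*(ii) It is NP-hard to approximate the largest attack rate of a Nash equilibrium within an additive error $N^{-C}$.*

*Proof.* See Appendix A.9.

**Remark 3.** The matrix game is played by an inverse-polynomial fraction of the population, and all equilibria of $\mathcal G(P,\zeta)$ have nearly the same aggregate epidemic curve. The theorems therefore concern inverse-polynomial accuracy. They do not show that a coarse forecast of the prevalence is hard.

## 6 Conclusion

We showed that identical players who cannot observe their infection state can be made to solve an arbitrary matrix game through the timing of their decisions. As a result, finding an accurate equilibrium of the game of [11] is PPAD-complete, although a symmetric stationary action is easy to find. The set of equilibria can be very large, and its worst outbreak is NP-hard to evaluate accurately.

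Several questions remain. First, we use a small $\kappa$ to keep the oscillation of the prevalence from being damped, and the complexity for a fixed $\kappa$ is open. Second, we use small adjustments of the period lengths, and the case of exactly equal periods is open. Finally, one may ask how frequently players must be tested for the problem to become tractable.

## A Appendix: Proofs

We use the following fact about computation. For a profile with polynomially many classes of players, (1) is a quadratic system whose solution stays in the unit cube. Within each period, the solution extends to a bounded analytic function on a complex disc of radius of order $1/(r+\max_i\alpha^i)$ about every time. Taylor steps of this order therefore compute the states and the $a_k$ to $d$ binary digits in time polynomial in $d$, the size of the data, and $T(r+\max_i\alpha^i)$.

### A.1 Proof of Lemma 1

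For letters $\mathsf a,\mathsf c$, let $\nu(\mathsf a,\mathsf c)$ count the pairs of positions in a word at which a $\mathsf c$ comes strictly before an $\mathsf a$. We first prescribe the antisymmetric part of $\nu$. This is a discrete form of the familiar fact that the signed areas of a path can be chosen independently of its increments.

Let $Z$ be the integer matrix determined by

$$\sum_{l'\le l,\ j'\le j}Z_{l'j'}=-lj\,P_{lj}.$$

Its entries are $O(n^2R)$. With $\psi=(1,0)$ and $\chi=(-1,1)$, put

$$\Omega_{(l,\sigma),(j,\sigma')}=Z_{lj}\psi_\sigma\chi_{\sigma'}-Z_{jl}\chi_\sigma\psi_{\sigma'} .$$

This matrix is antisymmetric. Since $\psi_1+\psi_2=1$ and $\chi_1+\chi_2=0$,

$$\sum_{\sigma,\sigma'}\gamma_{\sigma'}\Omega_{(l,\sigma),(j,\sigma')}=\gamma Z_{lj}. \tag{7}$$

For $\mathsf a\ne\mathsf c$, let $\pi$ list the remaining letters once, and consider the word $\mathsf c\,\mathsf a\,\pi\,\pi^{\rm rev}\,\mathsf c\,\mathsf a$. Each letter occurs twice. We have $\nu(\mathsf a,\mathsf c)=3$ and $\nu(\mathsf c,\mathsf a)=1$, while $\nu=2$ for every other ordered pair of distinct letters.

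Concatenate $\Omega_{\mathsf a\mathsf c}$ copies of this word for each pair with $\Omega_{\mathsf a\mathsf c}>0$. Append $R$ palindromes, each containing every letter twice. If there are $d$ pieces in total, each letter occurs $m=2d$ times, and $m^2\ge2R$. Each pair of different pieces contributes 4 to every count. Hence, for $\mathsf a\neq\mathsf c$,

$$\nu(\mathsf a,\mathsf c)=4\binom d2+2d+\Omega_{\mathsf a\mathsf c}=\frac{m^2}2+\Omega_{\mathsf a\mathsf c}.$$

Now replace each occurrence of a letter by $L$ consecutive copies. The counts become $L^2(m^2/2+\Omega_{\mathsf a\mathsf c})$ for $\mathsf a\ne\mathsf c$, and $L^2m^2/2-mL/2$ for $\mathsf a=\mathsf c$. Every letter contains two marked periods, so

$$\sum_{k\in Y_l}W_j(k)=2\sum_{l'\le l,\ j'\le j}\ \sum_{\sigma,\sigma'}\gamma_{\sigma'}\,\nu\big((l',\sigma),(j',\sigma')\big).$$

Substituting the counts and using (7) gives (3). ∎

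### A.2 Proof of Lemma 2

Put $y(t)=\log(brI^0(t))$ and $\lambda_k=r(u^0_k)^2-\alpha$. As long as $y$ is bounded, we have $S^0=1-\tilde O(\theta^4)$. Then, in period $k$,

$$\dot y=\lambda_k+\tilde O(\theta^4),\qquad h^0_k=\frac{1+O(\theta^8)}{\tau_k}\int_{t_k}^{t_{k+1}}e^y\,dt .$$

Let $\ell=(\alpha-ru_m^2)\tau$. Thus $\lambda_k\bar\tau_k=-\ell$ for even $k$, and $\lambda_k\bar\tau_k=\ell$ for odd $k$. Define

$$e^{y_+}=\frac{\ell}{1-e^{-\ell}},\qquad y_-=y_+-\ell .$$

The mean of $e^y$ over $[y_-,y_+]$ is 1, so $y_-<0<y_+$. The function $E(y)=e^y-y$ takes the same value at $y_-$ and $y_+$, and has a nonzero derivative at both.

Choose a rational $I(0)$ with $y(0)=y_++O(\theta^8)$. Write $y_k=y_+$ for even $k$ and $y_k=y_-$ for odd $k$. We choose the lengths successively, maintaining

$$y(t_k)=y_k+O(N\theta^3).$$

Suppose this holds at $t_k$. For $\tau_k\in[\bar\tau_k/2,2\bar\tau_k]$, the value $\log h^0_k$ is within $\tilde O(\theta^3)$ of

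$$\log\Big(\frac1{\tau_k}\int_0^{\tau_k}e^{y_k+\lambda_kt}\,dt\Big).$$

This function vanishes at $\bar\tau_k$, and its derivative is bounded away from zero. Since $|g_k|\le\theta^3$, bisection finds a rational $\tau_k=\bar\tau_k+\tilde O(\theta^3)$ with $\log h^0_k=g_k+O(\theta^8)$. In particular, $y(t_{k+1})$ is near $y_{k+1}$.

The errors do not compound, because

$$E(y(t_{k+1}))-E(y(t_k))=\int_{t_k}^{t_{k+1}}(e^y-1)\dot y\,dt=\lambda_k\tau_k(h^0_k-1)+\tilde O(\theta^4)=O(\theta^3),$$

with a constant independent of $k$. Summing over the periods gives $E(y(t_{k+1}))=E(y_{k+1})+O(N\theta^3)$. Since $E'(y_{k+1})\ne0$, the induction closes. Thus $y$ is bounded, which gives the bounds on $I^0$. ∎

### A.3 Comparison with the Reference Epidemic

We first record the effect of changing a single decision. Let $u$ go out in period $k$, and let $u'$ be the same action with $u'_k=u_m$. By the mean value theorem,

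$$J(u)-J(u')=\Delta\bar u_k\big(h_ke^{-A'}-1\big)\quad\text{for some }A'\in[A(u'),A(u)]. \tag{8}$$

Since $\Delta\bar u_k\ge c$, it follows that

$$\begin{aligned}&\text{if a good player goes out in period }k,&&\log h_k\le\max_uA(u)+O(\theta^8),\\ &\text{if a good player stays home in period }k,&&\log h_k\ge-O(\theta^8).\end{aligned} \tag{9}$$

Given a profile, let $(S_*,I_*)$ be the state of a test player who uses $u^0$. Define

$$\beta=r(u^0)^2,\quad v^i=\frac{u^i}{u^0},\quad z^i=\frac{I^i}{I_*},\quad w=\int(v^iz^i-1)\,di,\quad D=\log\frac{I_*}{I^0}.$$

Then $I^f=u^0I_*(1+w)$ and $1+w>0$. Let $\langle\cdot\rangle_k$ denote the average over period $k$ with weight $I^0(t)$.

**Lemma 3.** *Suppose that $H\le\varepsilon$ or that $\eta\le\theta^5$.*

*(i) $S^i=1-\tilde O(\theta^4)$ for every player, and $A(u)=\tilde O(\theta^4)$ for every action.*

*(ii) $z^i=O(1)$. If $u^i=u^0$ on $[0,t]$, then $z^i(t)=1$. If $u^i\ge u^0$ on $[0,t]$, then $z^i(t)\ge1-\tilde O(\theta^4)$. If $u^i\le u^0$ on $[0,t]$, then $z^i(t)\le1+\tilde O(\theta^4)$. In particular, $w=O(\eta)$.*

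*(iii) $D(t)=\int_0^t\beta w\,dt'+\tilde O(\theta^4\eta)$ and $S_*/S^0=1+\tilde O(\theta^4\eta)$.*

*(iv) For every $k$,*

$$\frac{h_k}{h^0_k}=\big(1+O(\theta^8)\big)\frac{u^0_k}{\tilde u_k}\big\langle(1+w)e^D\big\rangle_k . \tag{10}$$

*Proof.* Put $\bar I=\int I^i\,di$. We first derive the conclusions on any initial time interval on which $\bar I=O(\theta^4)$.

Since $I^f\le\bar I$, part (i) follows from (1), and so does $I_*=O(\theta^4)$. Also by (1),

$$\dot z^i=\beta(1+w)\big(v^iS^i-S_*z^i\big),\qquad z^i(0)=1. \tag{11}$$

So $z^i(t)$ lies in the smallest closed interval that contains 1 and the past values of $v^iS^i/S_*$. This proves (ii).

Next, we have

$$\dot D=\beta w+\beta(S_*-1)w+\beta(S_*-S^0),\qquad \frac{d}{dt}\log\frac{S_*}{S^0}=-\beta\big(I_*(1+w)-I^0\big).$$

Because $|I_*-I^0|\le\max(I_*,I^0)|D|$, the second equation gives

$$\Big|\log\frac{S_*}{S^0}\Big|\le\tilde O(\theta^4)\big(\eta+\sup|D|\big).$$

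The first equation then gives $\sup|D|\le\tilde O(\eta)+\tilde O(\theta^4)\sup|D|$. Hence $\sup|D|=\tilde O(\eta)$, and (iii) follows. Part (iv) follows from $I^f=u^0I^0(1+w)e^D$ and $\kappa=\theta^8$.

It remains to prove that $\bar I=O(\theta^4)$ on $[0,T]$.

Suppose that $\eta\le\theta^5$. As long as $\bar I\le3\max I^0$, the estimates above give $\bar I=I^0e^D\int z^i\,di\le2I^0$. By continuity, this bound holds on all of $[0,T]$.

Suppose instead that $H\le\varepsilon$. Since $\alpha\int_0^T\bar I\,dt\le1$, we have $A(u)\le r/\alpha$ for every $u$. Consider a period $k$.

- If some good player goes out, then (9) gives $h_k=O(1)$, so $a_k=O(\theta^4)$. Moreover, $I^f\ge u_m\bar I$ and $-\alpha\le\frac{d}{dt}\log\bar I\le r$. Thus $\bar I=O(\theta^4)$ throughout the period, with a constant independent of $k$.
- If no good player goes out, then $\tilde u_k\le u_m+\theta^8$ and $I^f\le u_m\bar I+\theta^8$. Thus $\frac{d}{dt}\bar I\le-c\bar I+r\theta^8$, and $\bar I$ does not rise above $\max\{\bar I(t_k),C\theta^8\}$ during the period.

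Since $\bar I(0)=O(\theta^4)$, the bound follows by induction on $k$. ∎

By Lemma 2 and (10),

$$\log h_k=g_k+\tilde O(\eta)+O(\theta^8). \tag{12}$$

**Lemma 4.** *Under the hypothesis of Lemma 3, suppose that $\eta=\tilde O(\theta^4)$. For every set $Y$ of marked periods,*

$$\frac{G(Y)}{\Delta s}=\theta^6|Y|-\theta^4\Delta s\,Q(Y)-\sum_{k\in Y}\log\frac{h_k}{h^0_k}+\tilde O(\theta^7), \tag{13}$$

*where $Q(Y)=0$ if $Y$ is one of $Y_0,\dots,Y_n$, and $Q(Y)\ge1$ otherwise.*

*Proof.* Put $a(Y)=\sum_{k\in Y}a_k$. By (2),

$$G(Y)=\Delta\sum_{k\in Y}\bar u_k-be^{-A(u^0)}\big(1-e^{-\Delta a(Y)}\big).$$

We use $1-e^{-z}=ze^{-z/2}(1+O(z^2))$. The quantities $A(u^0)$, $a(Y)$ and, for marked $k$, $\log h_k$ are all $\tilde O(\theta^4)$. Therefore

$$G(Y)=\Delta\sum_{k\in Y}\bar u_k\Big[A(u^0)+\tfrac12\Delta a(Y)-\log h_k\Big]+\tilde O(\theta^8).$$

For every $k$, we have $\bar u_k=u^0_k\bar\tau_k+\tilde O(\theta^3)$ and

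$$a_k=\theta^4h_k\bar u_k=\theta^4u^0_k\bar\tau_k+\tilde O(\theta^7).$$

Thus $A(u^0)=\frac12Nc_0\theta^4+\tilde O(\theta^7)$ and $a(Y)=\theta^4s|Y|+\tilde O(\theta^7)$. Inserting (4) gives (13), with

$$Q(Y)=q\sum_j\big(j-\tfrac12\big)|Y\cap B_j|-\tfrac12|Y|^2 .$$

Fix $|Y|=qj+d$, with $0\le d<q$. Then $Q$ is smallest when $Y$ consists of $Y_j$ and $d$ elements of $B_{j+1}$, where it equals $d(q-d)/2$. Any other set of this size increases $Q$ by at least $q$. Since $q\ge4$, the claim follows. ∎

### A.4 Proof of Proposition 1

*Step 1: a lower bound for the risk.* Let $k$ be even, and suppose that all good players go out in all earlier odd periods. We claim that

$$\log\frac{h_k}{h^0_k}\ge c\rho_k-\tilde O(\theta^4\eta+\theta^8). \tag{14}$$

Indeed, good players have $u^i\ge u^0$ up to time $t_{k+1}$. By Lemma 3(ii), up to that time,

$$1+w\ge\frac{\tilde u}{u^0}-\tilde O(\theta^4\eta+\theta^8).$$

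The ratio $\tilde u/u^0$ is at least $1-\theta^8$ before $t_k$, and equals $1+\phi\rho_k$ in period $k$. So Lemma 3(iii) gives, in period $k$,

$$D(t)\ge ru_m^2\phi\rho_k(t-t_k)-\tilde O(\theta^4\eta+\theta^8).$$

Now (14) follows from (10), Jensen's inequality, and $\langle t-t_k\rangle_k\ge c$.

*Step 2: the unmarked periods.* We prove the following by induction on $k$. If $k$ is odd, all good players go out. If $k$ is even, then $\rho_k=\tilde O(\theta^4)$, and no good player goes out unless $k$ is marked.

Let $k$ be even. If no good player goes out, then $\rho_k\le\theta^8$. Otherwise, (9), Lemma 3(i) and (14), with $\eta\le1$, give

$$g_k+c\rho_k\le\tilde O(\theta^4).$$

This is impossible if $g_k=\theta^3$, and it gives $\rho_k=\tilde O(\theta^4)$ if $k$ is marked. This bound uses only the qualitative hypothesis of Step 1, so its constants do not grow with $k$.

Let $k$ be odd. The players who have departed from $u^0$ before $t_k$ have mass $\tilde O(\theta^4)$, so $w=\tilde O(\theta^4)$ before $t_k$. All other players have $u^i\le u^0$ up to time $t_{k+1}$. By Lemma 3, in period $k$,

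$$1+w\le\frac{\tilde u_k}{u_M}+\tilde O(\theta^4),\qquad D\le\tilde O(\theta^4).$$

Then (10) gives $\log h_k\le-\theta^3+\tilde O(\theta^4)$. By (9), no good player stays home.

*Step 3: the marked periods.* We now know that $\eta=\tilde O(\theta^4)$, and that each good player uses some $u^Y$. Moreover, (14) holds for all even $k$, with error $\tilde O(\theta^8)$. A good player who uses $u^Y$ has $G(Y)\ge-\theta^8$. So (13) and (14) give

$$\theta^4\Delta s\,Q(Y)+c\sum_{k\in Y}\rho_k\le\tilde O(\theta^6).$$

Hence $Q(Y)=0$, and $Y$ is one of $Y_0,\dots,Y_n$. Also, $\rho_k=\tilde O(\theta^6)$ in every marked period in which a good player goes out. Summing over these periods and adding the players who are not good gives $\eta=\tilde O(\theta^6)$. ∎

### A.5 Proof of Proposition 2

Put $v_j=u^{Y_j}/u^0$, and define $z_j$ and $w_j$ by

$$\dot z_j=\beta(v_j-z_j),\qquad z_j(0)=1,\qquad w_j=v_jz_j-1 .$$

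For a player using $u^{Y_j}$, equation (11) differs from this stable linear equation by $\tilde O(\theta^4)$. Hence $z^i=z_j+\tilde O(\theta^4)$, and

$$w=\sum_jp_jw_j+\tilde O(\theta^8).$$

Introduce the clock $\vartheta=\int_0^t\beta\,dt'$. Let $f=v_j-1$, which equals $\phi$ in the periods of $Y_j$ and zero elsewhere. Then

$$z_j(\vartheta)-1=\int_0^\vartheta f(\vartheta')e^{-(\vartheta-\vartheta')}d\vartheta',\qquad w_j=f+(z_j-1)+f\,(z_j-1).$$

Since $\int_0^\vartheta(z_j-1)=\int_0^\vartheta f-(z_j(\vartheta)-1)$, we obtain

$$\int_0^t\beta w_j\,dt'=2\int_0^\vartheta f+\iint_{0<\vartheta'<\vartheta''<\vartheta}f(\vartheta')f(\vartheta'')e^{-(\vartheta''-\vartheta')}\,d\vartheta'\,d\vartheta''+O(1).$$

In this clock, even and odd periods have lengths $\ell_1$ and $\ell_2$, up to $\tilde O(\theta^3)$. Up to errors of that order, the contributions to the right-hand side are as follows.

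- Each completed period of $Y_j$ contributes $2\phi\ell_1+\phi^2(\ell_1-1+e^{-\ell_1})=\gamma_1/2$.
- The pair of marked periods in a completed letter $(j',2)$, with $j'\le j$, contributes an additional $\phi^2(1-e^{-\ell_1})^2e^{-\ell_2}=\gamma$.
- Any other pair of marked periods is separated by at least $L$ cycles, and contributes $O(e^{-cL})$. There are at most $(nq)^2\le16L^4$ such pairs, so their total is $O(1)$.

The letter in progress contributes $O(1)$. Therefore, by Lemma 3(iii), for all $t$ in period $k$,

$$D(t)=\sum_jp_j\big(W_j(k)+O(1)\big)+\tilde O(\theta^8). \tag{15}$$

(i) The other factors in (10) are $1+O(\eta+\theta^8)$, and $\eta=\sum_jp_j+\tilde O(\theta^8)$. So $\log(h_k/h^0_k)$ is also given by the right-hand side of (15). Insert this into (13) with $Y=Y_l$. Using $Q(Y_l)=0$, $|Y_l|=4mLl$ and (3), we obtain (5).

(ii) The total incidence is

$$rI^f\int u^iS^i\,di=\beta I_*(1+w)\int v^iS^i\,di=\beta S^0I^0\exp\big(D+O(\eta)\big).$$

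The integral of the reference incidence $\beta S^0I^0$ over one cycle is $c_0\theta^4(1+\tilde O(\theta^3))$. Each letter contains $2L+2$ cycles and two periods of $Y_n$, and $W_j$ is constant on each letter. Thus (15) gives

$$\mathcal A-\mathcal A^0=c_0(L+1)\theta^4\Big[\sum_jp_j\Big(\sum_{k\in Y_n}W_j(k)+O(nmL)\Big)+\tilde O(\theta^8)\Big].$$

Now apply (3) with $l=n$ and $P_{nj}=0$. ∎

### A.6 Proof of Theorem 1

The running time follows from Lemmas 1 and 2. By Proposition 1, the hypothesis of Proposition 2 holds with the masses $p_j$ of the theorem.

The regret of a player depends only on her action. So an action used by a mass larger than $\theta^8$ is used by good players. This applies to $u^0$, and to each $u^{Y_l}$ with $p_l>0$. Therefore

$$G(Y_l)\le\theta^8\ \text{ for all }l,\qquad G(Y_l)\ge-\theta^8\ \text{ if }p_l>0. \tag{16}$$

The first inequality, for any single $l\ge1$, together with (5), shows that $\xi>0$ and $\theta^6/\xi=\tilde O(1)$. Define $\Lambda$ by

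$$\xi=\frac{2m\theta^6}{L(\Gamma-\gamma\Lambda)}. \tag{17}$$

Then (5) becomes

$$G(Y_l)=2\Delta sL^2l\,\gamma\,\xi\,\big[(Px)_l-\Lambda+\delta_l\big],\qquad \delta_l=O(nm/L)+\tilde O(\theta). \tag{18}$$

Our choices of $C_0$ and $K$ give $|\delta_l|\le\zeta/3$. The ratio of $\theta^8$ to the factor in front of the bracket is $\tilde O(\theta^2)\le\zeta/6$. So (16) yields

$$(Px)_l\le\Lambda+\zeta/2\ \text{ for all }l,\qquad (Px)_l\ge\Lambda-\zeta/2\ \text{ if }x_l>0. \tag{19}$$

This proves the theorem. ∎

### A.7 Proof of Theorem 2

*Hardness.* Chen, Deng and Teng [14] proved that it is PPAD-hard to find an $n^{-6}$-well-supported equilibrium of an $n\times n$ bimatrix game with payoffs in $[0,1]$. We apply the standard symmetrization. Shift the payoff matrices $P_1,P_2$ into $[1,2]$, and form

$$P'=\begin{pmatrix}0&P_1\\P_2^T&0\end{pmatrix}.$$

Let $(x',x'')$ be a $\zeta'$-well-supported symmetric equilibrium of $P'$, with $\zeta'\le1/10$. If $\|x'\|_1\ge1/2$, comparing the payoffs of the two blocks gives $2\|x''\|_1\ge\|x'\|_1-\zeta'$. The same holds with the blocks exchanged. So both parts have mass at least $1/5$, and their normalizations form a $5\zeta'$-well-supported equilibrium of $(P_1,P_2)$.

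Multiply $P'$ by a sufficiently large constant times $n^6$, and round it to an integer matrix $P$. Apply Theorem 1 with $\zeta=1/2$. The masses $p_j$ of a sorted profile are computable from $\rho$ in polynomial time, so this is a polynomial reduction. The stated bounds on the data follow from Section 3.2.

*Membership.* Here the number of types is arbitrary. Fix the $a_k$ and $\bar u_k$ generated by the sorted profile of $\rho$. Let $U(\rho';\rho)$ be minus the mean cost of the sorted profile of $\rho'$, evaluated with these fixed quantities. The following argument is that of the Lovász extension [16]. We have

$$e^{-A(u)}=e^{-u_M\sum_ka_k}\prod_k\Big(1+(e^{\Delta a_k}-1)\mathbf 1\{u_k=u_m\}\Big).$$

Expanding the product expresses $e^{-A(u)}$ as a nonnegative combination of the indicators that $u$ stays home throughout $X$, over the sets of periods $X$.

In any profile with fractions $\rho'$, the players who stay home throughout $X$ have mass at most $1-\max_{k\in X}\rho'_k$, where an empty maximum is zero. Since $b^i$ is nondecreasing, the integral of $b^i$ over these players is at most

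$$\int_{\max_{k\in X}\rho'_k}^1b^i\,di .$$

Equality holds for the sorted profile, and this expression is concave in $\rho'$. The remaining term of the mean cost is linear in $\rho'$. So $U(\cdot\,;\rho)$ is concave, and sorting a profile never increases its mean cost. Applying the latter fact to a profile of best responses gives

$$H(\rho)=\max_{\rho'}U(\rho';\rho)-U(\rho;\rho).$$

The function $U$ is computable to any precision in polynomial time. By Gronwall's inequality, it is Lipschitz in both arguments, with a constant $\mathcal L$ of polynomial bit length. Define

$$\Phi(\rho)=\arg\max_{\rho'\in[0,1]^N}\big\{U(\rho';\rho)-\|\rho'-\rho\|^2\big\}.$$

Strong concavity implies that $\Phi$ is Hölder continuous with exponent $1/2$, with a constant of polynomial bit length. It also implies that the ellipsoid method [17] computes $\Phi$ to any precision in polynomial time. The optimality condition for $\Phi(\rho)$ gives

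$$H(\rho)\le(2\sqrt N+\mathcal L)\,\|\Phi(\rho)-\rho\| .$$

It therefore suffices to find a point where $\|\Phi(\rho)-\rho\|$ is exponentially small. Replace $\Phi$ by the piecewise linear interpolation of its computed values on a sufficiently fine simplicial grid. This is a polynomial-time computable self-map of the cube whose Lipschitz constant has polynomial bit length. Finding a point that such a map moves by at most a given amount is in PPAD [12, 18]. ∎

### A.8 Proof of Proposition 3

We have $\partial J/\partial u_k=be^{-A(u)}a_k-\bar u_k$ and $0\le A\le rT$. For a trial value $\lambda\in[be^{-rT},b]$ of $be^{-A}$, we determine the actions one period at a time.

If everyone plays $v$ in period $k$, then $V(t)=\int_{t_k}^tI\,dt'$ satisfies

$$\dot V=I(t_k)+S(t_k)\big(1-e^{-rv^2V}\big)-\alpha V .$$

By comparison, $V(t_{k+1})$ is nondecreasing in $v$. Hence

$$\log\frac{\lambda a_k}{\bar u_k}=\log\frac{\lambda r\,v\,V(t_{k+1})}{\tau_k(\kappa+v)}$$

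increases in $v$ with slope at least $\kappa/(1+\kappa)$. Let $u_k(\lambda)$ be its zero in $[u_m,u_M]$. If there is no zero, take $u_m$ when the function is positive and $u_M$ when it is negative.

Since $I(t)\ge I(0)e^{-\alpha T}$, the action $u_k(\lambda)$ and the next state are Lipschitz in $\lambda$ and the current state, with constants of polynomial bit length. The same is true of the composition of the $N$ steps. So the resulting exposure $A_\lambda$ is Lipschitz in $\lambda$ in this sense, and is computable to any precision in polynomial time.

The function $\lambda-be^{-A_\lambda}$ is nonpositive at $be^{-rT}$ and nonnegative at $b$. At a zero, $u(\lambda)$ is exactly stationary. Bisection makes the function exponentially small in polynomially many steps, which yields an $\varepsilon$-stationary action. ∎

### A.9 Proof of Theorem 3

The use of cliques to prove hardness of equilibrium selection goes back to Gilboa and Zemel [19]. Take a graph on the vertices $1,\dots,n-1$, with clique number $\omega$. Set $P_{jj}=1$ for each vertex, $P_{lj}=2$ for adjacent vertices, and all other entries to zero. In particular, row $n$ is zero. Bomze's form [20] of the Motzkin–Straus theorem [21] gives

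$$x^TPx\le2-1/\omega\quad\text{for every probability vector }x. \tag{20}$$

Take $\zeta=c_1/n^2$, with a small constant $c_1$.

*Every maximal clique $\Sigma$ gives a Nash equilibrium.* Let $\mathcal D$ be the set of vectors $p\ge0$ supported on $\Sigma$ with $\sum_jp_j\le\theta^5$. Associate with $p$ the profile in which a mass $p_j$ uses $u^{Y_j}$ and the rest use $u^0$. The gains are continuous in $p$, and $\mathcal D$ is compact and convex. So the variational inequality

$$\sum_{j\in\Sigma}(p'_j-p_j)\,G(Y_j)\le0\quad\text{for all }p'\in\mathcal D$$

has a solution $p\in\mathcal D$ [22, Corollary 2.2.5].

If $\sum_jp_j=\theta^5$, then (5) makes all the $G(Y_j)$ negative, and $p'=0$ violates the inequality. So this constraint is slack. Hence $G(Y_j)\le0$ for $j\in\Sigma$, with equality when $p_j>0$.

Define $\xi$, $x$ and $\Lambda$ as in Theorem 1 and (17). As in Appendix A.6, equation (18) holds for all $l$, and (19) holds for $l\in\Sigma$. For $j\in\Sigma$ we have $(Px)_j=2-x_j$. Therefore

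$$\big|x_j-1/|\Sigma|\big|\le\zeta\quad(j\in\Sigma),\qquad \Lambda=2-1/|\Sigma|+O(\zeta).$$

In particular, the support of $p$ is exactly $\Sigma$.

We check the remaining deviations.

- By maximality, a vertex $l\notin\Sigma$ is not adjacent to some $j\in\Sigma$. So $(Px)_l\le2-2/|\Sigma|+2\zeta$, and the same bound holds for $l=n$. By (18), $G(Y_l)<0$ for all $l\notin\Sigma$.
- If $Y$ is not one of $Y_0,\dots,Y_n$, then $G(Y)<0$ by (12) and (13).
- By (8) and (12), every best response agrees with $u^0$ in the unmarked periods.

Thus the profile is a Nash equilibrium.

(i) For odd $n$, take the complete graph on $n-1$ vertices with a perfect matching removed. It has $2^{(n-1)/2}$ maximal cliques. They give different supports of $p$, and hence different vectors $\rho$. Since $N$ is polynomial in $n$, the claim follows.

(ii) In any Nash equilibrium, (19) gives $|\Lambda-x^TPx|\le\zeta/2$. Substituting (17) into (6), we obtain

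$$\mathcal A-\mathcal A^0=4c_0nmL(L+1)\,\theta^{10}\Big[F(x^TPx)+O(\zeta/\Gamma)\Big],\qquad F(v)=\frac{\Gamma}{\Gamma-\gamma v}.$$

On $[0,2]$ we have $F'\ge\gamma/\Gamma$. By (20), every equilibrium has $x^TPx\le2-1/\omega$. The equilibrium given by a maximum clique attains this value up to $O(\zeta)$. So, for the largest attack rate, the bracket equals

$$F(2-1/\omega)+O(\zeta/\Gamma).$$

The values of $F(2-1/\omega)$ for different $\omega\le n$ differ by at least $\gamma/(\Gamma n^2)$. For small $c_1$, this exceeds four times the error term. Finally, $\mathcal A^0$ is computable in polynomial time. Hence an approximation of the largest attack rate within $N^{-C}$, for a large constant $C$, determines the clique number, whose computation is NP-hard. ∎

## References

1. W. O. Kermack and A. G. McKendrick, "A contribution to the mathematical theory of epidemics," *Proc. R. Soc. Lond. A* 115, 1927.
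2. T. C. Reluga, "Game theory of social distancing in response to an epidemic," *PLoS Comput. Biol.* 6, 2010.
3. R. Elie, E. Hubert and G. Turinici, "Contact rate epidemic control of COVID-19: an equilibrium view," *Math. Model. Nat. Phenom.* 15, 2020.
4. D. McAdams, "Nash SIR: an economic-epidemiological model of strategic behavior during a viral epidemic," arXiv:2006.10109, 2020.
5. S. K. Schnyder, J. J. Molina, R. Yamamoto and M. S. Turner, "Nash epidemics," arXiv:2407.04366, 2024.
6. C. D. Olson and T. C. Reluga, "Social distancing equilibria in games under conventional SI dynamics," arXiv:2603.12107, 2026.
7. M. Kremer, "Integrating behavioral choice into epidemiological models of AIDS," *Q. J. Econ.* 111, 1996.
8. F. Toxvaerd, "Silent spreaders: behavior and equilibrium under asymptomatic infection," CEPR Discussion Paper 17553, 2022.
9. S. Y. Olmez, S. Aggarwal, J. W. Kim, E. Miehling, T. Başar, M. West and P. G. Mehta, "How does a rational agent act in an epidemic?," arXiv:2206.02222, 2022.
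10. C. Doebeli and A. Vladimirsky, "Partial health status observability and time horizon uncertainty in mean-field game epidemiological models," arXiv:2604.04305, 2026.
11. I. Kordonis, A.-R. Lagos and G. P. Papavassilopoulos, "Dynamic games of social distancing during an epidemic: analysis of asymmetric solutions," arXiv:2105.12431, 2021.
12. C. H. Papadimitriou, "On the complexity of the parity argument and other inefficient proofs of existence," *J. Comput. Syst. Sci.* 48, 1994.
13. C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou, "The complexity of computing a Nash equilibrium," *SIAM J. Comput.* 39, 2009.
14. X. Chen, X. Deng and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *J. ACM* 56, 2009.
15. B. Yardim, A. Goldman and N. He, "When is mean-field reinforcement learning tractable and relevant?," *Proc. AAMAS*, 2024; arXiv:2402.05757.
16. L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.
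17. M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
18. K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM J. Comput.* 39, 2010.
19. I. Gilboa and E. Zemel, "Nash and correlated equilibria: some complexity considerations," *Games Econ. Behav.* 1, 1989.
20. I. M. Bomze, "Evolution towards the maximum clique," *J. Global Optim.* 10, 1997.
21. T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.* 17, 1965.
22. F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.
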